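# Robust Multi-Robot Path Planning for Trace-Closed Missions within a Constant Factor of the Field Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a team of robots with uncertain traveling times that must satisfy a trace-closed Linear Temporal Logic (LTL) mission while keeping the time between completions of a recurring task small. Earlier methods optimize a nominal plan, and their field guarantee degrades with the length of its suffix cycle. Assuming that the robots share a clock and may wait at vertices, we remove this dependence. We also compare our plan with the best centralized controller that observes all arrivals and replans freely. In singly exponential time we compute fixed paths and a waiting protocol whose worst-case cost is within a factor 4/3 + ε of this optimum for deviations up to 1/7, and within 2 + ε for arbitrary deviations. Certifying a factor below 2 for all deviations is 2EXPTIME-hard, even for two robots. Without messages we obtain 3/2 + ε for deviations up to 1/5, and 3/2 is optimal for teams that may perform joint moves.

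## I. Introduction

In persistent monitoring, a team must obey the rules of its mission while repeating some task, such as uploading data, as regularly as possible. LTL describes the rules, and the long-run maximum time between instances of an *optimizing proposition* $\pi$ measures the regularity. For exact traveling times, this problem was solved for one robot in [2] and for teams in [3].

Ulusoy, Smith, Ding and Belta [1] allowed each traveling time to deviate from its nominal value by a fraction $\rho$. For trace-closed missions, they compute a nominally optimal plan in time $O((\Delta W)^{3m}2^{O(|\phi|)})$, where $m$ is the number of robots, $\Delta$ the number of edges and $W$ the largest weight. If the plan has cost $J$ and its suffix cycle has duration $d_s$, their protocol keeps the cost in the field at most $J+\rho(J+2d_s)$. Subsequent work [4], [5] treats general LTL by letting robots synchronize in the middle of edges. For traveling times between $\underline\rho$ and $\overline\rho$ times their nominal values, the bound in [5] has the same form,

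$$\overline\rho J+(\overline\rho-\underline\rho)\,d_s. \tag{1}$$

We know of no stronger general guarantee for this problem. Related work addresses correctness under bounded asynchrony [6] and patrolling with exact traveling times [7].

Bound (1) leaves two issues open. The suffix cycle may be far longer than $J$, and the bound says nothing about the best performance attainable in the field. That optimum is the value of a timed game [8], and games with LTL objectives generally require doubly exponential time [16]. For instance, the factor-two approximation of optimal Prompt-LTL bounds in [11] takes doubly exponential time.

One would therefore like to show that a fixed plan loses little against an adaptive one, a comparison related to strong and dynamic controllability [9]. For makespan on parallel machines with independent duration intervals, nothing is lost [10]. Our cost behaves differently, because an early arrival can lengthen the following gap.

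Let $J_{\rm opt}$ be the best worst-case cost of any controller that observes all arrivals, and let $\kappa$ bound the ratio between the longest and shortest durations of each move. For trace-closed missions, our contribution is as follows.

1. For any integer $N\ge1$, we compute a plan with field cost at most $\alpha\,(J_{\rm opt}+1/N)$, where $\alpha=\max\{4/3,\min\{\kappa,2\}\}$. Without messages, $4/3$ is replaced by $3/2$. The running time is $\Delta^{2m}(NW+2)^{m+1}2^{O(|\phi|)}$ up to polynomial factors, with time scaled so that the duration bounds are integers.
2. The same plan has field cost at most $\overline\rho J+\min\{(\overline\rho-\underline\rho)w_\pi,\ m\overline\rho J\}$. Here $w_\pi\le d_s$ is the weight of a single edge of the nominal suffix cycle. This bound is never worse than (1), and it can be better by an unbounded factor.
3. Approximating $J_{\rm opt}$ within any factor below $2-1/\kappa$ is 2EXPTIME-hard. Hence 2 is the best constant that an exponential-time algorithm can certify for all deviations. For teams with joint moves, the constant $3/2$ is optimal without messages, regardless of computation time.

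Unlike the protocol of [1], ours uses a common clock and may hold a robot at any vertex. Remark IV.3 shows that some clock is necessary for a constant factor, and that bounded clock errors do not accumulate. Robots never stop in the middle of an edge. We do not treat missions that are not trace-closed.

The use of trace-closedness comes from [1], [12]. Release times with recovery margins are standard in railway timetabling [13], and our rounding step is the digitization argument of [14]. The new ingredient is a way to extract, from an arbitrary controller, one execution that can be replayed under all traveling times.

Section II gives preliminaries and Section III formulates the problem. Section IV presents the solution, Section V proves the lower bounds, and Section VI concludes.

## II. Preliminaries

As in [1], LTL formulas are interpreted over words in $\Pi^\omega$, with one proposition at each position. We use the operators $\mathbf X$, $\mathcal U$, $\mathbf F$ and $\mathbf G$. For every formula $\phi$ one can construct, in time $2^{O(|\phi|)}$, a Büchi automaton $\mathbf B$ that accepts exactly its models [15]. We write $|\mathbf B|$ for its number of states.

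**Definition II.1 (Trace-Closed Formula).** Let $\Pi=\Pi_1\cup\dots\cup\Pi_m$. Two words are *trace-equivalent* if, for every $i$, they become equal when the letters outside $\Pi_i$ are erased. A formula is *trace-closed* if its set of models is closed under trace equivalence.

**Definition II.2 (Realizability).** Let $\psi$ be an LTL formula over input and output bits. In each of infinitely many rounds, the environment sets the inputs and then the system sets the outputs. The formula is *realizable* if the system has a strategy that enforces $\psi$.

Deciding realizability is 2EXPTIME-complete [16]. If $\psi$ is not realizable, the environment has a strategy that enforces $\neg\psi$ [17].

## III. Problem Formulation and Approach

### A. Team Model and Cost

Robot $i\in\{1,\dots,m\}$ has a finite vertex set $Q_i$, an initial vertex, and a set $\Pi_i$ of propositions. The team has finitely many moves.

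**Definition III.1 (Move).** A move $e$ consists of

1. a nonempty set $R(e)$ of participating robots, with a source and a target vertex for each;
2. a label in $\Pi^*$, each letter $a$ of which satisfies $\{i:a\in\Pi_i\}=R(e)$;
3. integer duration bounds with either $1\le\underline w(e)\le\overline w(e)$ or $\underline w(e)=\overline w(e)=0$.

Some moves of positive duration are designated as *$\pi$-moves*. A move is *joint* if it has several participants.

A transition in [1] is a move with one participant, labeled by the propositions of its target. It is a $\pi$-move if that target satisfies $\pi$. The proposition $\mathtt{Sync}$ of [1], if the mission uses it, labels zero-duration moves of the whole team.

A proposition that several robots can satisfy independently is represented by one copy per robot, and trace-closedness refers to this alphabet. Without this convention, the word observed in the field need not be trace-equivalent to the planned word. Both missions studied in [1] remain trace-closed under it.

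We set $W=\max_e\overline w(e)$ and $\kappa=\max\overline w(e)/\underline w(e)$, the latter over moves of positive duration. Deviation $\rho$ gives $\kappa=(1+\rho)/(1-\rho)$. The number $\Delta$ bounds, for each robot, both $|Q_i|$ and the number of its moves of positive duration.

**Definition III.2 (Execution).** An execution is a sequence of *occurrences* of moves. Each occurrence $e$ has a start $s(e)\ge0$ and an end $t(e)$, with $\underline w(e)\le t(e)-s(e)\le\overline w(e)$. We require that

1. the sequence is sorted by end time, and only finitely many occurrences start in any bounded interval;
2. the occurrences involving robot $i$, called its *run*, form a path from its initial vertex, and each starts no earlier than its predecessor ends.

The *word* of the execution is the concatenation of its labels. The execution is *correct* if every run is infinite, infinitely many $\pi$-moves occur, and the word is infinite and satisfies $\phi$.

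The ends of $\pi$-occurrences are called *$\pi$-instants*. If these are $\tau_1<\tau_2<\cdots$, the *cost* of the execution is $\limsup_k(\tau_{k+1}-\tau_k)$.

From now on $\phi$ is trace-closed. The following observation is the correctness argument of [1].

**Proposition III.3.** *If two executions have the same runs and one is correct, so is the other.*

*Proof.* By item 2 of Def. III.1, the projection of the word onto $\Pi_i$ is the concatenation of the labels along the run of robot $i$. The two words are therefore trace-equivalent. ∎

### B. Controllers and Optimality in the Field

A *scenario* $\xi$ fixes, for every move and every $n\ge1$, an admissible duration for its $n$th occurrence.

**Definition III.4 (Controller).** Let $\sigma$ assign to each scenario $\xi$ an execution $\sigma(\xi)$ with these durations. A scenario $\xi'$ is a *$T$-variant* of $\xi$ if every occurrence that starts before $T$ in $\sigma(\xi)$ either has the same duration in both scenarios or, given that start, ends at or after $T$ in both.

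The map $\sigma$ is a *controller* if, whenever $\xi'$ is a $T$-variant of $\xi$, the same occurrences start before $T$, at the same times, in $\sigma(\xi)$ and $\sigma(\xi')$.

Thus a controller may choose paths and departure times as arbitrary functions of the time and all past arrivals. It learns the duration of a move only when the move ends. We call it *silent* if each robot decides from the clock and its own observations, with information exchanged only through joint moves.

A controller is *correct* if all its executions are correct. Its *field cost* $\tilde J(\sigma)$ is the supremum of their costs, and

$$J_{\rm opt}=\inf\{\tilde J(\sigma):\sigma\text{ is a correct controller}\}.$$

We will construct scenarios by successive revisions. Suppose that $\xi_{k+1}$ is a $T_k$-variant of $\xi_k$, where $T_k$ increases to infinity. An occurrence that ends before $T_k$ in $\sigma(\xi_k)$ keeps its duration in all later scenarios. Assign these durations, and arbitrary ones to all other occurrences. The resulting *limit scenario* is a $T_k$-variant of $\xi_k$ for every $k$.

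**Proposition III.5.** *Let $\sigma$ be a correct controller with $\tilde J(\sigma)<C$. There are a scenario $\xi$ and a time $T$ such that, for every $T$-variant $\xi'$ of $\xi$ and every $t\ge T$, the execution $\sigma(\xi')$ has a $\pi$-instant in $(t,t+C]$.*

*Proof.* Suppose not. Given $\xi_k$ and $T_k$, choose a $T_k$-variant $\xi_{k+1}$ whose execution has no $\pi$-instant in some $(t,t+C]$ with $t\ge T_k$, and put $T_{k+1}=t+C+1$. All these intervals remain empty in the limit scenario, whose cost is therefore at least $C$. This is a contradiction. ∎

**Example III.6.** Each of two robots follows a directed cycle $1,\dots,2n$ with unit weights and deviation $\rho$, starting at vertex $2n$. Robot 1 satisfies $\pi$ at vertices $1,\dots,n$, and robot 2 at the others. Then $J=1$ and $d_s=2n$, so (1) equals $1+\rho+4\rho n$.

The growth in $n$ really occurs under the protocol of [1], which synchronizes once per cycle. Wherever the synchronization point lies, one robot's block of $n$ $\pi$-moves, together with the following edge, is not interrupted by it. Use nominal times up to this block. Then make that robot as fast as possible and the other as slow as possible. The gap at the handover is $(1+\rho)(n+1)-(1-\rho)n>2\rho n$.

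### C. Problem Statement and Solution Outline

**Problem III.7.** Given a team and a trace-closed formula $\phi$, compute prefix-suffix runs, a protocol $\sigma$ that executes them correctly in every scenario, and a certified bound $\widehat J\ge\tilde J(\sigma)$ that is close to $J_{\rm opt}$.

Our solution has three steps.

1. We define a *witness*, a single annotated execution, and show how to replay it in the field (Sec. IV-A).
2. We show that every good controller and every good nominal plan yields a good witness (Sec. IV-B).
3. We find a nearly optimal witness by graph search (Sec. IV-C).

## IV. Problem Solution

### A. Witnesses and Their Execution in the Field

For an occurrence $e$, let

$$l(e)=s(e)+\underline w(e),\qquad u(e)=s(e)+\overline w(e)$$

be its earliest and latest possible ends. We call $e$ *slow* if $t(e)=u(e)$.

**Definition IV.1 (Witness).** A *$C$-witness* is a correct execution together with $\pi$-occurrences $f_1,f_2,\dots$, called *links*, whose *marks* $l_k=l(f_k)$ satisfy:

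- **(W1)** $l_k<l_{k+1}$ and $u(f_{k+1})\le l_k+C$ for all $k$.
- **(W2)** Every occurrence $e$ that is not slow is a $\pi$-occurrence, and for some $k$ we have $t(e)=l_k$, $u(e)\le l_k+C$ and $s(f_{k+1})\ge l_k$.

Let $Z_k$ be the set of occurrences that end at $l_k$ and are not slow. The witness is *plain* if every $Z_k$ is empty.

In the field, the members of $Z_k$ may take longer than they do in the witness. We absorb this lateness by inserting a pause $p$ at every mark. Let $k(e)$ be the number of marks at or before $s(e)$. Put $j(f_k)=k-1$ for links, and $j(e)=k(e)$ for all other occurrences. Note that $k(e)\le j(e)$ always.

The protocol has a parameter $r\in\{2,3\}$, the number of gaps over which lateness is spread.

> **Algorithm 1: Witness-Run.** Each robot follows its run in the witness. An occurrence $e$ starts as soon as its participants have finished their preceding moves and the following rules permit.
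>
> **Rule 1.** It does not start before time $s(e)+j(e)\,p$.
>
> **Rule 2** (only for $r=3$). If $e=f_{k+1}$ and $Z_k\neq\emptyset$, it does not start before $A_k+s(e)-l_k$. Here $A_k$ is the time at which the last member of $Z_k$ ends in the field.

For $r=2$ the protocol is silent. For $r=3$, each member of $Z_k$ sends one message on arrival. Rule 2 can be implemented because $s(f_{k+1})\ge l_k$ by (W2). Define

$$\alpha_r=\max\{1+1/r,\ \min\{\kappa,2\}\}.$$

**Proposition IV.2.** *For a $C$-witness and $p=(\alpha_r-1)C$, Alg. 1 is a correct controller with field cost at most $\alpha_rC$. For a plain $C$-witness and $p=0$, it is a correct silent controller with field cost at most $C$.*

*Proof.* An occurrence waits only for occurrences that precede it in the witness, so there is no deadlock. No occurrence starts earlier than in the witness, and the runs are unchanged. Correctness follows from Prop. III.3.

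Fix a scenario. Write $\tilde s,\tilde t$ for field times and $x(e)=\tilde s(e)-s(e)$ for the delay of $e$. Define $A_k$ as in Rule 2 for either value of $r$, with $A_k=-\infty$ if $Z_k=\emptyset$. Put

$$D_k=\max\{kp,\ A_1-l_1,\dots,A_k-l_k\},\qquad D_0=0.$$

The sequence $D_k$ is nondecreasing.

*Step 1: every occurrence satisfies*

$$x(e)\le\max\{j(e)p,\ D_{k(e)}\}. \tag{2}$$

We use induction along the witness and check each reason for waiting.

- Rule 1 imposes the delay $j(e)p$.
- If Rule 2 applies to $e=f_{k+1}$, then $k(e)=k$ by (W2), and the imposed delay is $A_k-l_k\le D_k$.
- Let $e'$ be a slow predecessor of $e$ in some run. Since $l(e')\le t(e')\le s(e)$, we have $k(e')\le j(e')\le k(e)$. Hence $\tilde t(e')\le t(e')+x(e')\le s(e)+D_{k(e)}$.
- Let $e'\in Z_i$ be a predecessor of $e$. Then $l_i\le s(e)$, so $i\le k(e)$ and $\tilde t(e')\le l_i+D_i\le s(e)+D_{k(e)}$.

*Step 2: lateness does not accumulate, that is,*

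$$D_k\le(k+r-1)p. \tag{3}$$

This is immediate for a plain witness. Otherwise, the choice of $p$ gives $rp\ge C$ and $p\ge\min\{\kappa-1,1\}C$, and we use induction on $k$.

Let $e\in Z_k$, and put $i=k(e)$ and $y=u(e)-l_k\le C$. Since $s(e)<l(e)\le l_k$, we have $i\le j(e)\le k-1$. By (2),

$$\tilde t(e)-l_k\le\max\{(k-1)p,\ D_i\}+y.$$

Now $(k-1)p+y\le(k+r-1)p$, which also settles the case $i=0$. If $i\ge1$, then $\underline w(e)\le l_k-l_i\le(k-i)C$ by (W1). Therefore

$$y\le\min\{C,\ (\kappa-1)\underline w(e)\}\le(k-i)p,$$

and the induction hypothesis gives $D_i+y\le(k+r-1)p$. Thus $A_k-l_k\le(k+r-1)p$, which proves (3).

*Step 3: for $k\ge1$,*

$$E_k:=\max\{kp,\ D_{k-1}\}\le x(f_k)+p. \tag{4}$$

Rule 1 gives $kp\le x(f_k)+p$. If $r=2$ or $k=1$, then $D_{k-1}\le kp$ and we are done. Otherwise,

$$D_{k-1}=\max\{(k-1)p,\ D_{k-2},\ A_{k-1}-l_{k-1}\}.$$

Here $D_{k-2}\le kp$ by (3), and $A_{k-1}-l_{k-1}\le x(f_k)$ by Rule 2.

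*Step 4: the gaps.* Let $b_k=\tilde t(f_k)$. By (4),

$$b_k\ge l_k+x(f_k)\ge l_k+E_k-p. \tag{5}$$

Every $e\in Z_k$ has $x(e)\le E_k$ by (2). Hence (W2) gives

$$A_k\le l_k+C+E_k\le b_k+C+p.$$

Similarly, $x(f_{k+1})\le D_k=\max\{E_k,A_k-l_k\}$ by (2). Hence (W1) gives

$$b_{k+1}\le l_k+C+D_k\le\max\{b_k+C+p,\ A_k+C\}.$$

The finite terms of $b_1,A_1,b_2,A_2,\dots$ are $\pi$-instants, and they are unbounded. Each term after the first exceeds the maximum of the earlier terms by at most $C+p$. So for every $t\ge b_1$, the first term greater than $t$ lies in $(t,t+C+p]$. The cost is at most $C+p$. ∎

**Remark IV.3 (The Clock).** Bounded clock errors do not accumulate. Suppose the common clock runs at a rate between $1/(1+\eta)$ and $1$. Measured by this clock, a move lasts between $\underline w-\eta W$ and $\overline w$. Lower bounds on field durations were used only in (5), so the true cost is at most $(1+\eta)(C+p+\eta W)$. If instead the times in Rule 1 are recognized up to $\zeta$ late, the same proof applies with $\zeta$ added to the term $kp$ in $D_k$ and $E_k$, to $j(e)p$ in (2), and to the right sides of (3) and (4). The cost is then at most $C+p+\zeta$.

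Some clock is necessary. Let each of $m$ robots follow a single $\pi$-loop of nominal weight $w$. If moves can start only at time zero or at an arrival, then under nominal durations all arrivals occur at multiples of $w$, and the cost is at least $w$. Evenly staggered departures achieve $(1+\rho)w/m+2\rho w$. The ratio is unbounded as $m\to\infty$ and $\rho\to0$.

### B. Obtaining Witnesses from Controllers and Nominal Plans

The next proposition is the central step. We play against the controller by making every move slow, except when it has no suitable next link. At such a moment, we end at once all the $\pi$-moves on which it could have relied.

**Proposition IV.4.** *For every $C>J_{\rm opt}$ there is a $C$-witness.*

*Proof.* Take a correct controller $\sigma$ with $\tilde J(\sigma)<C$, and take $\xi,T$ from Prop. III.5. Obtain $\xi_1$ from $\xi$ by giving maximal duration to every occurrence that does not end before $T$, including those that do not appear in $\sigma(\xi)$. Let $f_1$ be a $\pi$-occurrence of $\sigma(\xi_1)$ with $l_1>T+W$.

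We construct $\xi_k$ and $f_k$ inductively. We maintain that $\xi_k$ is a $T$-variant of $\xi$, that $f_k$ appears in $\sigma(\xi_k)$, and that $\xi_k$ gives maximal duration to every occurrence that does not end before $l_k$.

*Case 1: some $\pi$-occurrence $g$ of $\sigma(\xi_k)$ has $l(g)>l_k$ and $u(g)\le l_k+C$.* Put $f_{k+1}=g$ and $\xi_{k+1}=\xi_k$.

*Case 2: there is no such occurrence.* Let $Z$ consist of the $\pi$-occurrences $e$ of $\sigma(\xi_k)$ with

$$l(e)\le l_k<t(e)\le l_k+C.$$

These are slow, so $u(e)\le l_k+C$. Obtain $\xi_{k+1}$ by making all of them end at $l_k$. The new durations are admissible, and $\xi_{k+1}$ is an $l_k$-variant of $\xi_k$.

By Prop. III.5, some $\pi$-occurrence $g$ of $\sigma(\xi_{k+1})$ ends in $(l_k,l_k+C]$. It is slow and does not belong to $Z$. Suppose $s(g)<l_k$. Then $g$ has the same start and end in $\sigma(\xi_k)$, and $g\notin Z$ forces $l(g)>l_k$. This contradicts the assumption of Case 2. Hence $s(g)\ge l_k$, and we put $f_{k+1}=g$.

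Both cases preserve the invariant and give (W1). Each use of Case 2 gives $l_{k+1}\ge l_k+1$. If Case 2 is used only finitely often, the later links are distinct occurrences of one execution. In either situation $l_k\to\infty$.

The execution of $\sigma$ in the limit scenario is correct. Every link keeps its start, because $s(f_k)<l_k$. Property (W2) holds by construction, except possibly for occurrences that end before $T$.

To repair these, replace every start $s$ by

$$\theta(s)=s+(W-1)\min\{s,T\},$$

make the occurrences that ended before $T$ slow, and keep all other durations. Each occurrence $e$ now ends by $\theta(t(e))$. Indeed, $\theta$ shortens no interval, and before $T$ it stretches every positive duration to at least $W$. So we still have an execution with the same runs. All links and all members of the sets $Z$ start after $T$, since $l_1>T+W$. They are all shifted by the same amount, so the result is a $C$-witness. ∎

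To compare with (1), suppose that the moves have nominal weights $w(e)$ such that

$$\underline\rho\,w(e)\le\underline w(e)\le w(e)\le\overline w(e)\le\overline\rho\,w(e),\qquad \overline\rho\,w(e)\in\mathbb Z. \tag{6}$$

For rational data, integrality is a choice of time unit. A *nominal plan* is a correct execution of finite cost in which every move takes time $w(e)$ and starts as soon as its participants are free. The plans of [1] are of this kind.

Let $w_\pi$ be the largest weight of a $\pi$-move that occurs infinitely often in the plan. For a prefix-suffix plan we have $w_\pi\le d_s$, because the weights along each robot's part of the suffix cycle sum to at most $d_s$.

**Proposition IV.5.** *Assume (6). A nominal plan of cost $J$ yields a plain $C$-witness for some integer*

$$C\le\overline\rho J+\min\{(\overline\rho-\underline\rho)w_\pi,\ m\overline\rho J\}.$$

*Proof.* Let each occurrence end at $\overline\rho\,t(e)$ and start $\overline w(e)$ earlier. The new start is at least $\overline\rho\,s(e)$, so this is a correct execution in which every occurrence is slow. Its times are integers. Hence $K=\overline\rho J$ is an integer, and eventually every interval $(t,t+K]$ contains a $\pi$-instant.

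Let $\delta\le(\overline\rho-\underline\rho)w_\pi$ be the largest value of $\overline w-\underline w$ among the $\pi$-moves that occur infinitely often. Choose $f_1$ so late that the interval property holds from $l_1$ on and all other $\pi$-moves have ended for the last time. Given $l_k$, there are two candidates for $f_{k+1}$.

- Some $\pi$-occurrence $g$ ends in $(l_k+\delta,\ l_k+\delta+K]$, and it has $l(g)>l_k$.
- At least $m+1$ $\pi$-occurrences end in $(l_k,\ l_k+(m+1)K]$. At most $m$ of them start by time $l_k$, so one of them, $g$, has $l(g)>l_k$.

Taking the candidate that ends first gives (W1) with $C=K+\min\{\delta,mK\}$. ∎

### C. Finding the Witness and the Optimality Bound

**Proposition IV.6.** *Let $C>0$ be a multiple of $1/N$. One can decide whether a $C$-witness exists, and if so find one in prefix-suffix form, in time*

$$(\Delta(NW+2))^m\,(NC+2)\,2^{O(|\phi|)}$$

*up to polynomial factors. The same holds for plain witnesses.*

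*Proof.* We first show that times in $\frac1N\mathbb Z$ suffice. Round all starts and ends of a witness down to this grid. Rounding is monotone and commutes with adding multiples of $1/N$. It therefore preserves the duration bounds, slowness, the order within runs, and all equalities and non-strict inequalities in Def. IV.1.

Consecutive marks may now coincide. Keeping only the first link of each such group restores (W1). If $Z_k\ne\emptyset$, then $l_{k+1}\ge l_k+1$, so $f_{k+1}$ is kept and (W2) persists.

Next we build a graph whose nodes record

- for each robot, either its vertex or its current move and the elapsed time;
- a state of $\mathbf B$;
- the time $y\le C$ since the last mark, which is undefined before the first mark;
- a flag, set if some move was ended early at the last mark.

There are five kinds of edges. Whenever a move ends, $\mathbf B$ reads its label.

1. *Start* a move whose participants are all at its sources. A zero-duration move ends in the same step.
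2. *Tick:* add $1/N$ to all elapsed times and to $y$, provided none exceeds its bound $\overline w$ or $C$.
3. *End* a move whose elapsed time is $\overline w$.
4. *Mark* a running $\pi$-move $f$ whose elapsed time is $\underline w(f)$. Unless this is the first mark, require $0<y\le C-\overline w(f)+\underline w(f)$, and also $\underline w(f)\le y$ if the flag is set. Put $y=0$ and clear the flag.
5. *End early,* if $y=0$, a $\pi$-move whose elapsed time is at least $\max\{\underline w,\overline w-C\}$ and less than $\overline w$. Set the flag.

A path from an initial node is *accepting* if it contains infinitely many marks, infinitely many starts by each robot, and infinitely many edges on which $\mathbf B$ enters an accepting state by reading a letter.

The guards of edges 4 and 5 express (W1) and (W2), and infinitely many marks force infinitely many ticks. Hence every accepting path describes a $C$-witness.

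Conversely, take a witness on the grid. At each instant, list its mark first, then the ends of moves of positive duration, then the zero-duration moves in their given order, and then the remaining starts. This order respects every run, so by Prop. III.3 it yields an accepting path.

An accepting lasso is found by computing strongly connected components. Each robot has at most $\Delta(NW+2)$ local states, which gives the stated time. For plain witnesses, omit the edges of kind 5. ∎

Algorithm 2 collects these steps. Put $C_{\max}=(m+3)\Delta^m|\mathbf B|\,W$.

> **Algorithm 2: Field-Plan.** *Input:* the team, a trace-closed formula $\phi$, an integer $N\ge1$, and $r\in\{2,3\}$.
>
> 1. If there is no plain $C_{\max}$-witness, report that the mission is infeasible.
> 2. By binary search over the positive multiples of $1/N$, find the least $C_0$ with a plain $C_0$-witness and the least $C_1$ with a $C_1$-witness.
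> 3. Return $\widehat J=\min\{C_0,\alpha_rC_1\}$ and the corresponding witness, to be executed by Alg. 1 with $p=0$ or $p=(\alpha_r-1)C_1$, respectively.

**Theorem IV.7.** *Let $\phi$ be trace-closed, and suppose that the team has a correct execution. Then Alg. 2 returns a correct controller $\sigma$ with fixed prefix-suffix runs and $\tilde J(\sigma)\le\widehat J$. This controller uses a common clock, waits only at vertices, and is silent if $r=2$. Moreover:*

*(a)* $\widehat J\le\alpha_r\,(J_{\rm opt}+1/N)$.

*(b) Under (6), every nominal plan of cost $J$ satisfies*

$$\widehat J\le\overline\rho J+\min\{(\overline\rho-\underline\rho)w_\pi,\ m\overline\rho J\}.$$

*(c) The running time is $\Delta^{2m}(NW+2)^{m+1}2^{O(|\phi|)}$, up to a factor polynomial in the input size and $\log N$.*

*Proof.* We first check that step 1 does not reject. Consider the untimed product of $Q_1\times\dots\times Q_m$ with $\mathbf B$, which has at most $\Delta^m|\mathbf B|$ nodes. A correct execution gives a path in it that meets $m+2$ recurrence conditions: one for each robot, one for $\pi$ and one for $\mathbf B$. So some lasso meets them with a cycle of at most $(m+2)\Delta^m|\mathbf B|$ moves. Execute its moves one after another with maximal durations, and take the $\pi$-occurrences of the periodic part as links. This is a plain $C_{\max}$-witness.

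A $C$-witness is also a $C'$-witness for $C'\ge C$, so the binary searches are valid. Prop. IV.2 gives correctness and $\tilde J(\sigma)\le\widehat J$. Applying Prop. IV.4 to the least grid value above $J_{\rm opt}$ gives $C_1\le J_{\rm opt}+1/N$, which proves (a). Prop. IV.5 bounds $C_0$ and proves (b). Finally, Prop. IV.6 is used $O(\log(NC_{\max}))$ times with $C\le C_{\max}$, which proves (c). ∎

**Remark IV.8.** The $\pi$-instants of any one robot are at least one time unit apart, so $J_{\rm opt}\ge1/m$. Choosing $N=\lceil2m/\varepsilon\rceil$ therefore gives $\widehat J\le(\alpha_r+\varepsilon)J_{\rm opt}$ in singly exponential time. We have $\alpha_3=4/3$ for $\rho\le1/7$, which includes the deviations in the experiments of [1], and $\alpha_2=3/2$ for $\rho\le1/5$. When there are no deviations, (b) shows that the plan is at least as good as the nominal optimum.

**Example III.6 Revisited.** Here $J=w_\pi=1$, so Theorem IV.7(b) gives field cost at most $1+3\rho$ for every $n$. The protocol of [1] has field cost greater than $2\rho n$.

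## V. Lower Bounds and Extremal Cases

### A. The Factor Two

**Theorem V.1.** *Fix rationals $\kappa>1$ and $1\le\alpha<2-1/\kappa$. There are a number $K$ and a fixed team of two robots, with duration ratio $\kappa$ and no joint moves, for which the following problem is 2EXPTIME-hard: given a trace-closed formula $\phi$, distinguish $J_{\rm opt}\le K$ from $J_{\rm opt}>\alpha K$.*

By the time hierarchy theorem, no algorithm running in time $2^{\mathrm{poly}}$ can always return a bound with $J_{\rm opt}\le\widehat J\le\alpha J_{\rm opt}$. Since $\kappa$ is arbitrary, the uniform constant 2 in Theorem IV.7(a) is optimal among such algorithms.

*Proof.* We reduce from realizability, using traveling times to transmit the inputs of the game.

*A fixed alphabet.* Realizability remains hard with one input bit and two output bits. To see this, take a formula with $q$ inputs and $q$ outputs, and replace each round by a block of $2q$ rounds. Read the inputs from the input bit in the first half of the block, and the outputs from the first output bit in the second half. Require the second output bit $\mu$ to hold exactly at the starts of blocks.

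Then replace each variable by the appropriate $\mathbf X^j$ of a bit, $\mathbf X$ by $\mathbf X^{2q}$, and $a\,\mathcal U\,b$ by $(\mu\Rightarrow a)\,\mathcal U\,(\mu\wedge b)$. This polynomial translation preserves the winner. Let $\psi$ be the resulting formula, and let $O=\{0,1\}^2$.

*The team.* Put $\beta=1/\kappa$. Choose rationals $\eta\in(0,1)$ and $c$ with $\alpha(1+\eta)<c<2-\beta$, and set

$$K=1+\eta,\qquad\gamma=2-\beta-c>0,\qquad n=\lceil48/\gamma\rceil+10.$$

We use rational durations, since a final rescaling makes them integers. All moves are $\pi$-moves.

Robot 2 has a single loop of duration exactly $n$. Robot 1 has vertices $z$ and $z'$ for each $z\in\mathbb Z_{48}$, and starts at $0$. Its moves are

- a *step* $z\to z+1$, with duration in $[\beta,1]$;
- an *entry* $z\to z'$, with duration in $[\beta\eta,\eta]$;
- for each $o\in O$, a *report* $z'\to z$, with duration in $[2\beta,2]$ and label $(\iota(z),o)$.

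Here $\iota(z)$ equals $0$, $1$ and $\#$ on $\{0,\dots,15\}$, $\{16,\dots,31\}$ and $\{32,\dots,47\}$, respectively. Only reports have nonempty labels. The mission is

$$\phi=\mathbf G\big((\#\wedge\mathbf X\mathbf G\neg\#)\Rightarrow\mathbf X\psi\big),$$

so the symbol $\#$ restarts the game. All letters belong to robot 1, so $\phi$ is trace-closed.

*If $\psi$ is realizable, then $J_{\rm opt}\le K$.* The controller works in rounds, and we measure time from the start of the round. Robot 2 starts its loop at time 0. Robot 1 takes steps without waiting until one ends at a time at least $n-2-\eta$. That time is less than $n-1-\eta$. Robot 1 then starts an entry at $n-1-\eta$ and a report at $n-1$. The next round begins when both robots have arrived.

The entry ends in $(n-1-\eta,\,n-1]$, robot 2 arrives at $n$, and the report ends by $n+1$. So every gap is at most $1+\eta$. The controller chooses the outputs by a winning strategy for $\psi$, restarted after every $\#$. Hence it is correct.

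*If $\psi$ is not realizable, then $J_{\rm opt}\ge c$.* Suppose that a correct controller has field cost below $c$, and take $\xi,T$ from Prop. III.5. Give maximal duration to every occurrence that does not end before $T$. We will revise this scenario in chronological order, each time making a step *fast* (duration $\beta$) just after it starts. All scenarios obtained, including their limit, are $T$-variants of $\xi$.

Since $c<2$, every report that starts after $T$ has an arrival of robot 2 in its interior. Likewise, if an entry ends at $t\ge T$, then robot 2 must arrive in $(t,t+c]$.

Consider a loop of robot 2 over $[t_0,t_0+n]$ with $t_0\ge T$. By the last observation, no entry ends in $[t_0,t_0+n-2]$. Suppose that robot 1 arrives at a time $t\in(t_0,t_0+n-4]$ and its next move is slow. Its next arrival must come by $t+c$. Neither of these two arrivals ends an entry, so

$$\text{its next move is a step that starts in }[t,\ t+c-1]. \tag{7}$$

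Making this step fast afterwards does not change its start.

Robot 1 must arrive in $(t_0,t_0+c]$, so by (7) a step starts in $(t_0,t_0+3)$. From then on, each step starting at $s\le t_0+n-5$ is followed by a step starting at some $s'$. By (7), $s'-s\in[\beta,1-\gamma]$ if we make the first step fast, and $s'-s\in[1,c]$ if we leave it slow.

At the start $s$ of a step, let $\nu$ be the total number of completed steps, and put

$$\Phi=\nu+(t_0+n-s).$$

A fast step increases $\Phi$ by an amount in $[\gamma,1)$. A slow step decreases it by an amount in $[0,1)$.

At the first of these steps, select an input symbol. Choose an integer $\Phi^*\in[\Phi,\Phi+48)$ congruent modulo 48 to $8$, $24$ or $40$, according to whether the symbol is $0$, $1$ or $\#$. Up to time $t_0+n-5$, make a step fast exactly when $\Phi<\Phi^*$. After at most $\lceil48/\gamma\rceil$ fast steps, and hence before time $t_0+n-7$, we have $|\Phi-\Phi^*|\le1$. The rule then preserves this inequality.

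The first step that starts after $t_0+n-5$ starts before $t_0+n-3$. At that moment $\Phi^*-6\le\nu\le\Phi^*-2$. Leave all further moves slow until $t_0+n$, so that at most four more steps are completed. At time $t_0+n$ we then have $|\nu-\Phi^*|\le6$. Consequently, a report running at that time carries the selected symbol.

When the symbol is selected, all earlier reports are complete. No other report can occur before the one just described, since it would contain no arrival of robot 2. Thus, from some report on, we choose the input of every report as a function of the preceding reports.

Choose $\#$ for the first report that we control, and afterwards follow the environment's winning strategy for $\neg\psi$. In the limit scenario, the word is either finite or violates $\phi$. This contradicts correctness. Hence $J_{\rm opt}\ge c>\alpha K$. ∎

### B. The Factor 3/2 without Messages

**Theorem V.2.** *For every $\kappa>1$ and $\varepsilon>0$ there is a team with joint moves and duration ratio at most $\kappa$ such that, for the mission $\phi=\top$, every correct silent controller has field cost at least $(3/2-\varepsilon)J_{\rm opt}$.*

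*Proof.* Choose an integer $q\ge2$ with $1/(2q)\le\varepsilon$, and put $\delta=1-1/q$. Choose a positive integer $L$ with $(L+\delta)/L\le\kappa$. Multiplying the durations below by $q$ makes them integers.

Robots $0,1,\dots,3q$ follow fixed cycles. Each round begins with a zero-duration move of the whole team, labeled $\mathtt{Sync}$, and continues as follows.

- Robot 0 makes $L$ $\pi$-moves of duration 1, then a move of duration 3 that is not a $\pi$-move, and then a $\pi$-move $h$ of duration 1.
- Each other robot makes a $\pi$-move, its *trip*, with duration in $[L,L+\delta]$. These $3q$ robots then make a joint $\pi$-move $g$ of duration 2.

We first show that $J_{\rm opt}\le1$. Measure time from the start of the round. Robot 0 proceeds without waiting until it is ready for $h$, at time $L+3$. Robot $j\ge1$ starts its trip at time $j/q$. Trip 1 ends by $L+1$, and trip $j+1$ ends at most one time unit after trip $j$. When all trips have ended, which happens no earlier than $L+3$, start both $h$ and $g$. Every gap is at most 1.

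Now suppose that a correct silent controller has field cost below some $c$ with $1<c<1+\delta/2$. Apply Prop. III.5, consider a round that starts after $T$, and fix all earlier durations. By silence, the starts of the trips and of robot 0's individual moves in this round do not depend on the durations of the trips. Let $\ell$ be the largest of the earliest possible ends of the trips.

First give every trip duration $L$. Since $2c<3$, robot 0's move of duration 3 has two $\pi$-instants in its interior. At most one is the end of $g$, so another is the end of a trip. Hence this move starts before $\ell$. The only $\pi$-instants of the round after $\ell$ can therefore be the ends of $h$ and $g$. Since $g$ ends no earlier than $\ell+2>\ell+c$, the move $h$ ends by $\ell+c$.

Now give every trip duration $L+\delta$. Robot 0's times are unchanged, so its $\pi$-moves and all the trips end by $\ell+c$. But $g$ ends no earlier than $\ell+\delta+2>\ell+2c$. Thus $(\ell+c,\ell+2c]$ contains no $\pi$-instant, a contradiction. The field cost is therefore at least $1+\delta/2\ge3/2-\varepsilon$. ∎

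Together with Theorem IV.7(a), this shows that for each $1<\kappa\le3/2$, the supremum over teams of the ratio between the best silent field cost and $J_{\rm opt}$ is exactly $3/2$.

## VI. Conclusions

For trace-closed missions and robots that share a clock, fixed paths with waiting at vertices come within a constant factor of every controller that reacts to arrivals. The plan is computed in singly exponential time, and its guarantee does not depend on the length of the suffix cycle. The constant 2 is the best that can be certified in exponential time over all deviations. For small deviations and teams with joint moves, $3/2$ is the exact price of using no messages.

For a fixed ratio $\kappa>1$, the best factor certifiable in exponential time lies between $2-1/\kappa$ and $\max\{4/3,\min\{\kappa,2\}\}$. We have not determined it. Extending the guarantee to missions that are not trace-closed also remains open.
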